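# The Value of Iteration for Any Number of Classes in Document Classification using Reference Information

Claude

*Autonomous unpublished manuscript*

## Abstract

A corpus can be classified without manual annotation by taking weak labels from external reference documents and repeatedly retraining Multinomial Naive Bayes on its own predictions. The existing guarantee for this method, called DCRI, says that one iteration does not lower accuracy when there are two classes and infinitely many documents. This paper proves that, in the symmetric Noisy Vocabulary Model, one iteration strictly raises accuracy for any number of classes, any mean document length and any imperfect reference that is better than chance. A corpus of size linear in the vocabulary suffices. With two classes, every later population iterate also beats the initial labels. For documents of large mean length $L$, any number of classes and any fixed positive signal-to-noise ratio, the gap to the Bayes accuracy decays geometrically to order $1/L$, and it never falls below that order. Two counterexamples show that accuracy need not increase at each step and that symmetry cannot simply be dropped.

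## 1 Introduction

Labeled documents are expensive, while text describing the desired classes is often freely available. The paper *Document Classification using Reference Information* [DCRI] turns such text into weak labels and refines them by iterating a Multinomial Naive Bayes (MNB) classifier. Each classifier is trained on the mistakes of its predecessor, so it is not evident that iteration should help.

Theorem 6.1 of [DCRI] addresses this question for two symmetric classes. It states that, as the corpus size tends to infinity, the labels after one iteration are at least as accurate as the initial labels.

### 1.1 Motivating Case: Many Classes and Many Iterations

The experiments in [DCRI] use five or ten classes, finite corpora and repeated iterations. Their final accuracy is close to that of a supervised classifier. Theorem 6.1 covers none of these features.

The restriction to two classes matters. With $K\ge3$, a misleading word acquires separate weights for its true class and its reference class, and all $K$ scores compete. The retrained rule can also be worse than the initial rule on particular documents, so the two cannot be compared one document at a time.

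### 1.2 Contributions

**Iteration Improves Accuracy for $K$ Classes (Section 4).** We prove strict improvement for every $K$, with no condition on document length or class separation, and we extend it to finite corpora. The proof degrades the documents, without changing their initial labels, until the retrained classifier becomes Bayes-optimal. For $K=2$, the guarantee holds after any number of iterations.

**The Limit of Iteration (Section 5).** For long documents and every $K$, we follow the whole population trajectory. Its excess error after $t$ iterations is $O(\kappa^t+1/L)$ for some $\kappa<1$, and it is $\Omega(1/L)$ at every $t$.

Section 2 reviews related work and Section 3 defines the model. Sections 4 and 5 state the theorems and outline their proofs. Complete proofs are in the appendices.

## 2 Related Work

**Naive Bayes from Weak Labels.** Bootstrapping Naive Bayes from keywords goes back to McCallum & Nigam (1999). Retraining on hard labels is a form of the classification EM algorithm of Celeux & Govaert (1992). The closest result to ours is Theorem 6.1 of [DCRI], whose model and label-swapping argument we use. Its conclusion is contained in the case $K=2$ of Theorem 4.1(a).

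**Self-Training with Two Classes.** For two Gaussians, Chaudhuri et al. (2009) and Oymak & Gulcu (2020) track the angle between the current and optimal classifiers. Lemma B.2 adapts that idea to $K$ classes and word counts. Frei et al. (2022) obtain near-Bayes accuracy in binary mixtures when the initial error is below a constant. Das et al. (2024) prove gains from binary retraining under label noise.

**Iterative Clustering.** Lu & Zhou (2016) and Dreveton et al. (2024) obtain optimal error exponents for Lloyd's algorithm and Bregman hard clustering. They allow many classes and asymmetric mixtures, but require sufficient separation and an accurate initialization. We assume symmetry and need neither requirement.

**Proof Techniques.** Comparing a rule with a harder model in which it is optimal is in the spirit of the least favorable distributions of Huber (1965). We also use the Poisson identity underlying Chen (1975) and the central limit bound of Rotar' (1970).

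## 3 Data Generating Model and Algorithm

### 3.1 Symmetric Noisy Vocabulary Model

**Corpus Documents.** A vocabulary of $V$ words is split into equal sets $\mathcal D_1,\dots,\mathcal D_K$, where $K\ge2$. A document has a uniform label $Y\in[K]$ and $\mathrm{Pois}(L)$ tokens, where $L>0$. Given $Y=y$, each token independently falls in $\mathcal D_d$ with probability $P_{yd}$ and is uniform there. Here
$$P_{yy}=\lambda\in(1/K,1),\qquad P_{yd}=\bar\lambda:=\frac{1-\lambda}{K-1}\quad(d\ne y).$$
Put $h=\log(\lambda/\bar\lambda)>0$. We write $X$ for the word counts, $|X|$ for the length and $E_y$ for expectation given $Y=y$.

**Reference Information.** A second partition $\mathcal R_0,\dots,\mathcal R_K$ describes the reference. For $r\ge1$, the reference for class $k$ gives probability $P_{kr}/|\mathcal R_r|$ to each word of $\mathcal R_r$. Words of $\mathcal R_0$ are absent from the reference and are ignored by the initial label.

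A word in $\mathcal D_d\cap\mathcal R_r$ has *type* $(d,r)$. The fraction of $\mathcal D_d$ with this type is
$$p_{dr}=\begin{cases}p_G&r=d\quad\text{(consistent)},\\ q:=p_C/(K-1)&r\notin\{0,d\}\quad\text{(corrupt)},\\ p_M&r=0\quad\text{(missing)},\end{cases}$$
where $p_G+p_C+p_M=1$. This is the corruption pattern in equation (10) of [DCRI].

Given $Y=y$, the type counts $X_{dr}$ are independent Poisson variables with means $LP_{yd}p_{dr}$. The *reference votes* $R_k=\sum_dX_{dk}$ are then independent Poisson variables with mean $La$ for $k=y$ and $Lb$ otherwise, where
$$a=\lambda p_G+(K-1)\bar\lambda q,\qquad b=\bar\lambda p_G+\lambda q+(K-2)\bar\lambda q .$$
Note that $a-b=(\lambda-\bar\lambda)(p_G-q)$. We assume that the reference is better than chance but imperfect:
$$q<p_G<1.\tag{1}$$

### 3.2 DCRI with Multinomial Naive Bayes

The initial label $Y_n^{(0)}$ of document $n\in[N]$ maximizes the reference likelihood, which means that it maximizes $R_k$. An iteration computes
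$$\hat\theta_{kv}=\frac{\sum_nX_{nv}\mathbf 1\{Y_n^{(t)}=k\}}{\sum_n|X_n|\mathbf 1\{Y_n^{(t)}=k\}},\qquad Y_n^{(t+1)}\in\arg\max_k\sum_vX_{nv}\log\hat\theta_{kv}.\tag{2}$$
Ties are broken uniformly, and a class that receives no tokens is treated arbitrarily.

The *population iteration* replaces the sums over documents by expectations. Let $f^{(t)}_k(X)$ be the probability that its $t$-th rule assigns label $k$. For a rule $f$, define
$$Q_{dr}(k)=\sum_yP_{yd}\,E_yf_k(X+e_{dr}),\tag{3}$$
where $e_{dr}$ is one token of type $(d,r)$. A Poisson variable $U$ satisfies $E[UF(U)]=E[U]\,E[F(U+1)]$. Hence $E[X_{dr}f_k(X)]=E[X_{dr}]Q_{dr}(k)$.

By symmetry, each label receives $L/K$ tokens per document on average. The population estimate for a word of type $(d,r)$ is therefore $KQ_{dr}(k)/V$. The next rule selects a largest coordinate of
$$S(X)=\sum_{d,r}X_{dr}w_{dr}\in\mathbb R^K,$$
where $w_{dr}$ equals $\log Q_{dr}$ up to a multiple of the all-ones vector $\mathbf 1$. By symmetry again, we may write
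$$w_{dd}=g\,e_d,\qquad w_{dr}=\ell\,e_d+u\,e_r\quad(r\notin\{0,d\}),\qquad w_{d0}=m\,e_d.\tag{4}$$
If the current rule has $g>0$, enough consistent tokens make any class win. All $Q_{dr}(k)$ are then positive, and the next weights are finite.

## 4 Theoretical Property: Iteration Improves Accuracy for $K$ Classes

**Setup.** We compare the following accuracies.

- **Initial Accuracy.** $A_0=Ef^{(0)}_Y(X)$. This is also the expected accuracy of the initial labels for every $N$.
- **Iterated Accuracy.** $A_t=Ef^{(t)}_Y(X)$.
- **Optimal Accuracy.** $A^*$ is the accuracy of the Bayes rule.

**Theorem 4.1** (The Value of Iteration for $K$ Classes). *Let $K\ge2$, $L>0$ and $\lambda\in(1/K,1)$, and assume (1).*

*(a) $A_1>A_0$.*

*(b) There are $\Delta,C>0$, depending only on $K,L,\lambda,p_G,p_C$, such that for every vocabulary size $V$ and every $N\ge CV$, iteration (2) satisfies*
$$E\Big[\frac1N\sum_{n=1}^N\mathbf 1\{Y_n^{(1)}=Y_n\}\Big]\ge A_0+\Delta .$$

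*(c) If $K=2$ or $p_C=0$, then $A_t>A_0$ for every $t\ge1$.*

Neither endpoint of (1) can be included. If $p_G=1$, the initial rule is already optimal. If $p_G=q$, then $R$ is independent of $Y$ and $Q_{dr}$ does not depend on $d$, so $A_1=A_0=1/K$.

The proof, given in Appendix A, has four steps. Call the weights (4) *admissible* if
$$0<\ell\le g,\qquad 0\le u<g,\qquad 0<m\le g.$$

1. Lemma A.1: The first iteration produces admissible weights.
2. Lemma A.2: Every rule with admissible weights beats the initial rule, however its ties are broken.
3. Lemma A.3: The gain survives estimation from $N\ge CV$ documents.
4. Lemma A.4: If $K=2$ or $p_C=0$, iteration preserves admissibility.

The second step is the central one. We edit tokens in ways that can only hurt the retrained rule and that leave every reference vote unchanged. The edit rates are chosen so that the edited document has log-likelihood proportional to $S$. The retrained rule is then optimal on edited documents, while the initial rule is exactly as accurate as before.

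This argument also closes a gap in the two-class proof. Step 2 of Lemma F.6 in [DCRI] asserts that adding the missing-word term changes labels only toward the Bayes label. Take consistent, corrupt and missing weights $(1,-0.9,0.5)$, and count differences $(-1,-1,1)$ between the classes. That term moves the score from $-0.1$ to $0.4$, although the Bayes score is $-1$. We do not use that lemma.

Two natural strengthenings of Theorem 4.1 are false.

**Proposition 4.2** (When Iteration Hurts). *Let $K=2$ and $L\to0$.*

*(a) If $\lambda=0.6$ and $(p_G,p_C,p_M)=(0.6,0.3,0.1)$, then $A_2-A_1=-0.000492\,L^3+O(L^4)$.*

*(b) Fix $z\in(0,p_M)$, and change the proportions in $\mathcal D_2$ alone to $(p_G,p_C+z,p_M-z)$. Then $A_1-A_0=-(2\lambda-1)zL/4+O(L^2)$.*

## 5 Theoretical Property: The Limit of Iteration

**Setup.** To let documents grow without making classification trivial, fix a signal strength $s>0$ and set
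$$\lambda-\bar\lambda=\frac{s}{K\sqrt L}.\tag{5}$$
Then $A^*$ tends to a limit strictly between $1/K$ and $1$. Both $s$ and $p_G-q$ may be arbitrarily small.

**Theorem 5.1** (The Limit of Iteration). *Fix $K\ge2$, $s>0$ and proportions satisfying (1). There are $c,C,L_0>0$ and $\kappa\in(0,1)$ such that, under (5), for all $L\ge L_0$ and all $t\ge0$,*
$$\frac cL\;\le\;A^*-A_t\;\le\;C\Big(\kappa^t+\frac1L\Big).$$
*Moreover, $A_t\ge A_0+c$ for all $t\ge1$.*

Thus the excess error is $\Theta(1/L)$ after $O(\log L)$ iterations, and it remains of that order forever. The proof, given in Appendix B, has four steps.

1. Lemma B.1: Approximate one iteration by a Gaussian update, uniformly over the current rule.
2. Lemma B.2: Show that the deviation from the Bayes weights contracts, up to an error $O(L^{-1/2})$.
3. Lemma B.3: Show that any nonzero deviation produces a deviation $\Omega(L^{-1/2})$ at the next step.
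4. Lemma B.4: Convert these bounds into bounds on accuracy.

The third step is where word counts differ from Gaussian data. A fraction of order $L^{-1/2}$ of the documents is tied under the Bayes rule. However small the deviation in the weights, it decides these ties, and retraining on those decisions restores it.

## 6 Conclusion

In the symmetric Noisy Vocabulary Model, retraining strictly improves any informative but imperfect reference, for any number of classes. On long documents, repeated retraining recovers the Bayes accuracy up to an error of exact order $1/L$.

Two questions remain open. We have not proved $A_t>A_0$ for $t\ge2$ at every document length when $K\ge3$ and $p_C>0$. Also, our finite-corpus guarantee concerns the first iteration, while the results on later iterations concern the population recursion.

## A Appendix to Section 4

For $K=2$, a corrupt word matters only through $\beta=\ell-u$. We then choose $\ell=(g+\beta)/2$ and $u=(g-\beta)/2$. Admissibility becomes $-g<\beta\le g$ and $0<m\le g$.

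**Lemma A.1** (First Weights). *The weights of $f^{(1)}$ are admissible.*

*Proof.* Let $\pi_y$ be the law of $R$ given $Y=y$, and let $\tilde R$ have law
$$\pi=\sum_yP_{y1}\pi_y=\bar\lambda\sum_y\pi_y+(\lambda-\bar\lambda)\pi_1 .$$
Let $\varphi_k(x)$ be the probability that the initial rule selects $k$ on votes $x$. By (3), $Q_{1r}(k)=E\varphi_k(\tilde R+e_r)$, with $e_0=0$.

Let $\sigma$ swap coordinates $1$ and $j$. The function $\pi_1(x)$ is $(a/b)^{x_1}$ times a symmetric function, and $a>b$. Hence $\pi(x)>\pi(\sigma x)$ when $x_1>x_j$. For bounded $F$,
$$E[F(\tilde R)-F(\sigma\tilde R)]=\sum_{x_1>x_j}(\pi(x)-\pi(\sigma x))(F(x)-F(\sigma x)).$$
We apply this identity four times. The last two rows require $K\ge3$.

| $F(x)$ | $j$ | Conclusion |
|---|---|---|
| $\varphi_1(x)$ | 2 | $Q_{10}(1)>Q_{10}(2)$ |
| $\varphi_1(x+e_1)$ | 2 | $Q_{11}(1)>Q_{12}(2)$ |
| $\varphi_1(x+e_2)$ | 3 | $Q_{12}(1)>Q_{12}(3)$ |
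| $\varphi_3(x+e_2)$ | 2 | $Q_{12}(3)\ge Q_{11}(3)$ |

The function $\varphi_k$ is nondecreasing in coordinate $k$ and nonincreasing in the others. In the first three rows this gives $F(x)\ge F(\sigma x)$ for $x_1>x_j$, with strict inequality at $x=e_1$.

In the last row, $F(\sigma x)=\varphi_3(x+e_1)$. If this is positive and $x_1>x_2$, then $x_3>x_1\ge x_2+1$. Neither class $1$ nor class $2$ then reaches class $3$ at $x+e_2$, so $F(x)\ge F(\sigma x)$.

Monotonicity also gives $Q_{12}(1)\le Q_{10}(1)\le Q_{11}(1)$. With the first row, this proves $0<m\le g$. For $K=2$, with the second row, it proves $-g<\beta\le g$.

For $K\ge3$, we also have $Q_{12}(3)\le Q_{10}(3)=Q_{10}(2)\le Q_{12}(2)$. The remaining inequalities now follow from
$$g=\log\frac{Q_{11}(1)}{Q_{11}(3)},\qquad \ell=\log\frac{Q_{12}(1)}{Q_{12}(3)},\qquad u=\log\frac{Q_{12}(2)}{Q_{12}(3)}.\qquad\square$$

**Lemma A.2** (Admissible Weights Improve Accuracy). *Suppose that the weights are admissible. Every randomized rule $f$ supported on $\arg\max_kS_k$ has accuracy strictly greater than $A_0$.*

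*Proof.* **Step 1. Choose a scale.** For $0\le\tau\le h/g$, define
$$\nu(\tau)=\bar\lambda p_G+q(\lambda-\bar\lambda e^{\tau\ell}),\qquad \tilde a(\tau)=\nu(\tau)e^{\tau g}+(K-1)\bar\lambda qe^{\tau u}.$$
Since $\ell\le g$, we have $\nu(\tau)\ge\bar\lambda p_G>0$. Direct substitution gives $\tilde a(0)=b<a$. Since $u\ge0$,
$$\tilde a(h/g)\ge\lambda p_G+(K-1)\bar\lambda q=a.$$
By continuity, we may fix $\tau\in(0,h/g]$ with $\tilde a(\tau)=a$. Write $\nu=\nu(\tau)$.

**Step 2. Edit the document.** Given $Y=y$, form $X'$ by treating the tokens of $X$ independently.

1. A token of type $(y,r)$ with $r\notin\{0,y\}$ becomes type $(r,r)$ with probability $1-e^{\tau\ell-h}$.
2. A token of type $(y,y)$ becomes type $(d,y)$ with probability $\bar\lambda q(e^{\tau u}-1)/(\lambda p_G)$, for each $d\ne y$.
3. A token of type $(y,0)$ is deleted with probability $1-e^{\tau m-h}$.

Other tokens are kept. The first and third probabilities are valid because $\tau\ell,\tau m\le h$. The probabilities in the second edit are nonnegative. Since $\tilde a(\tau)=a$, they sum to $1-\nu e^{\tau g}/(\lambda p_G)<1$.

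No edit changes a reference vote, so $R(X')=R(X)$. The three edits lower $S_y$ by $\ell$, $g-u$ and $m$ respectively, and these numbers are positive. The first raises $S_r$ by $g-u$, the second raises $S_d$ by $\ell$, and no other score changes.

Consequently, if an edit occurs and $y$ maximizes $S(X')$, then $y$ is the unique maximizer of $S(X)$. If no edit occurs, then $X'=X$. In all cases,
$$f_y(X)\ge f_y(X').\tag{6}$$

**Step 3. Identify the edited model.** By Poisson thinning and superposition, the counts $X'_{dr}$ are independent Poisson variables given $Y=y$. Their means, divided by $L$, are as follows. In the table, $y,d,r$ are distinct classes.

| Type | $(y,y)$ | $(d,d)$ | $(y,r)$ | $(d,y)$ | $(d,r)$ | $(y,0)$ | $(d,0)$ |
|---|---|---|---|---|---|---|---|
| Rate | $\nu e^{\tau g}$ | $\nu$ | $\bar\lambda qe^{\tau\ell}$ | $\bar\lambda qe^{\tau u}$ | $\bar\lambda q$ | $\bar\lambda p_Me^{\tau m}$ | $\bar\lambda p_M$ |

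The rate of each type is a factor independent of $y$ times the exponential of $\tau$ times its weight for class $y$. The total rate does not depend on $y$. Hence
$$P(Y=y\mid X')\propto e^{\tau S_y(X')}.\tag{7}$$
Thus $f$ is a Bayes rule for $X'$. By (6),
$$Ef_Y(X)\ge Ef_Y(X')\ge Ef^{(0)}_Y(X')=A_0 .$$

**Step 4. Strictness.** If $p_M>0$, consider a document with a single token of type $(1,0)$. Otherwise $p_C>0$, and we consider a document with two tokens, of types $(1,1)$ and $(1,2)$. In either case, $X'$ equals this document with positive probability. On it, $S_1>S_2$, but $f^{(0)}$ selects class $2$ with positive probability. By (7), the second inequality above is strict. $\square$

Lemmas A.1 and A.2 prove Theorem 4.1(a).

**Lemma A.3** (Finite Corpus). *Theorem 4.1(b) holds.*

*Proof.* Let $S$ be the score of $f^{(1)}$, and let $\eta_k(X)=P(Y=k\mid X)$. For $\zeta\ge0$, put
$$\eta^\zeta(X)=\min\{\eta_k(X):S_k(X)\ge\max_jS_j(X)-\zeta|X|\}.$$
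Its law does not depend on $V$. Lemma A.2, applied with the worst tie-breaking, gives $E\eta^0>A_0$. Since $\eta^\zeta\to\eta^0$ pointwise as $\zeta\downarrow0$, we can fix $\zeta,\Delta>0$ with $E\eta^\zeta\ge A_0+2\Delta$. Also fix $n_0$ with $P(|X|>n_0)\le\Delta/2$.

Condition on a first document with $|X_1|\le n_0$. It contributes at most $n_0$ to each sum in (2). For a word of type $(d,r)$, the other documents contribute to the numerator a variable with mean $(N-1)LQ_{dr}(k)/V$ and variance $O(N/V)$. Their contribution to the denominator has mean $(N-1)L/K$ and variance $O(N)$.

Only $K(n_0+1)$ of these sums, at most, affect the first label. By Chebyshev's inequality, if $N/V$ exceeds a suitable constant, then with probability at least $1-\Delta/2$ every relevant $\log\hat\theta_{kv}$ is within $\zeta/2$ of its population value. On this event, the selected class has population score within $\zeta|X_1|$ of the maximum.

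The algorithm sees only word counts and independent tie-breaks. Therefore
$$P(Y_1^{(1)}=Y_1)=E\,\eta_{Y_1^{(1)}}(X_1)\ge E\eta^\zeta-\Delta\ge A_0+\Delta.$$
The documents are exchangeable, which completes the proof. $\square$

**Lemma A.4** (Later Weights). *Suppose that $K=2$ or $p_C=0$. If $f^{(t)}$ has admissible weights, then so does $f^{(t+1)}$.*

*Proof.* Lemma A.2 gives $A_t>A_0>1/K$. Since $g\ge m>0$, equation (3) gives
$$Q_{11}(1)\ge Q_{10}(1)\ge\sum_yP_{y1}E_yf_1^{(t)}(X)=\lambda A_t+\bar\lambda(1-A_t)>1/K.$$
The new weights therefore satisfy $0<m^+\le g^+$. If $p_C=0$, the other weights are irrelevant and may be set to $\ell^+=g^+$ and $u^+=0$.

Now let $K=2$. Put $T=S_1-S_2$ and
$$H(x)=\sum_yP_{y1}E_y\frac{1+\operatorname{sgn}(T+x)}2 .$$
This function is nondecreasing, with $g^+=\operatorname{logit}H(g)$ and $\beta^+=\operatorname{logit}H(\beta)$. Hence $\beta^+\le g^+$.

The function $\psi(x)=\frac12[\operatorname{sgn}(x+g)+\operatorname{sgn}(x-g)]$ is odd and nondecreasing. Class symmetry and the edits of Lemma A.2 give
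$$H(g)+H(-g)-1=(\lambda-\bar\lambda)E_1\psi(T(X))\ge(\lambda-\bar\lambda)E_1\psi(T(X')).$$
By (7) and symmetry, given $Y=1$, the event $T(X')=x$ is $e^{\tau x}$ times as likely as $T(X')=-x$. The value $x=g$ has positive probability, so the last expectation is positive. Thus $H(\beta)\ge H(-g)>1-H(g)$, which means that $\beta^+>-g^+$. $\square$

Induction with Lemmas A.1, A.2 and A.4 proves Theorem 4.1(c).

*Proof of Proposition 4.2.* **Part (a).** Write G, C and M for consistent, corrupt and missing tokens. Say that a G or M token from $\mathcal D_d$ votes for $d$, and that a C token votes for the other class. Let $\omega$ be the probability in (3) that the label opposes the added token's vote. The next weight of that vote is $\log((1-\omega)/\omega)$.

Two tokens of a document disagree with probability $0.52$ if exactly one is corrupt, and with probability $0.48$ otherwise. Up to $O(L^2)$, a token with nonzero weight is overruled only by a single opposing token. Under the initial rule,
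$$\omega_G\sim\tfrac L2(0.48p_G+0.52p_C)=0.222L,\qquad\omega_C\sim\tfrac L2(0.52p_G+0.48p_C)=0.228L.$$
So, for $f^{(1)}$, both $g$ and $|\beta|$ tend to infinity, $g-|\beta|$ tends to a positive constant, and $0<m=O(L)$. Under $f^{(1)}$,
$$\omega_G\sim0.24p_GL=0.144L,\qquad\omega_C\sim(0.52p_G+0.24p_C)L=0.384L,$$
$$\omega_M\sim(0.48p_G+0.52p_C+0.24p_M)L=0.468L.$$
So $f^{(2)}$ also has $g>|\beta|>m$, but now all three are asymptotic to $\log(1/L)$.

For small $L$, the two rules agree on documents with at most two tokens. On three tokens, $f^{(2)}$ takes the majority vote. The rule $f^{(1)}$ differs only on the compositions GCM, GMM and CMM, where it follows the first listed token. Up to $O(L^4)$, these have probabilities $0.018L^3$, $0.003L^3$ and $0.0015L^3$.

Code a correct vote as $+1$ and an incorrect vote as $-1$. Given the composition, the coded votes are independent, with mean $0.2$ for G and M and $-0.2$ for C. The majority of three such signs with means $x_1,x_2,x_3$ has mean $(x_1+x_2+x_3-x_1x_2x_3)/2$. Hence
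$$2(A_2-A_1)=[0.018(-0.096)+0.003(0.096)+0.0015(0.304)]L^3+O(L^4).$$
The bracket equals $-0.000984$.

**Part (b).** Let $\rho_k$ be the expected number of tokens in a document initially labeled $k$, counted as zero for other labels, divided by $L$. Then $\rho_1\to\frac12+\frac z4$ and $\rho_2\to\frac12-\frac z4$. The population estimate for a word of type $(d,r)$ is proportional to $Q_{dr}(k)/\rho_k$.

For $r\ne0$, we have $Q_{dr}(r)\to1$, so a one-token document keeps its label. For $r=0$, we have $Q_{d0}(k)\to\frac12$, so a one-token document now receives label $2$ instead of a uniform label. The probability of such a document together with $Y=1$ exceeds its probability together with $Y=2$ by $Le^{-L}(2\lambda-1)z/2$. The accuracy lost is half this amount. Empty documents are unaffected, and longer documents have total probability $O(L^2)$. $\square$

## B Appendix to Section 5

Put $\varepsilon=L^{-1/2}$. Throughout, $L$ is sufficiently large. The positive constants $c,C$ may change from line to line and depend only on $K$, $s$ and the proportions. In particular, they do not depend on $t$.

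**The Space of Weights.** In this appendix, $v=(d,r)$ ranges over the types with $p_{dr}>0$, and $n_v=p_{dr}/K$. Let $\Pi=I-\mathbf 1\mathbf 1^\top/K$.

Let $\mathcal W$ be the space of arrays $w=(w_v)$ with $w_v\in\mathbb R^K$ and $w_v\perp\mathbf 1$ that are equivariant under permutations of the classes. These permutations fix $r=0$. Give $\mathcal W$ the inner product
$$\langle w,w'\rangle=\frac K{K-1}\sum_vn_v\,w_v\cdot w'_v.$$
A matrix that commutes with all permutations and annihilates $\mathbf 1$ is a multiple of $\Pi$. Symmetry and a trace computation therefore give
$$\sum_vn_vw_v=0,\qquad\sum_vn_vw_vw_v'^\top=\frac{\langle w,w'\rangle}K\,\Pi.\tag{8}$$

Let $f^w$ be the rule with score $\sum_vX_vw_v$. The Bayes weights $w^*_{dr}=\Pi e_d$ have norm one. The initial weights are $w^{(0)}_{dr}=\Pi e_r$, with $e_0=0$. They satisfy $\langle w^{(0)},w^*\rangle=p_G-q>0$. They are not parallel to $w^*$, because $0<p_G<1$.

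**The Update.** By (5), $E_yX_v=Ln_v(1+s\varepsilon w^*_v(y))$. Define
$$Z_v=\varepsilon(X_v-Ln_v),\qquad J(w)_v=E[Z_vf^w(X)]/n_v.$$
Then $J(w)\in\mathcal W$ is uniformly bounded, and $Q_v=\mathbf 1/K+\varepsilon J(w)_v$. Up to a positive factor, the next weights are $\Lambda(J(w))$, where
$$\Lambda(J)_v=(K\varepsilon)^{-1}\,\Pi\log(\mathbf 1+K\varepsilon J_v)$$
and the logarithm is taken coordinatewise. Two properties follow from this formula.

- $\Lambda$ maps the line $\mathbb Rw^*$ into itself, wherever it is defined.
- $\Lambda-\mathrm{id}$ vanishes at $0$ and is $O(\varepsilon)$-Lipschitz on bounded sets.

Finally, let $\xi\sim N(0,\Pi/K)$ and
$$\Psi(x)=P\big(\xi_1+sx/K>\max_{k\ne1}\xi_k\big).$$
This function is continuous and strictly increasing, with $\Psi(0)=1/K$.

**Lemma B.1** (Gaussian Update). *Uniformly over unit vectors $w\in\mathcal W$, with $x=\langle w,w^*\rangle$, the accuracy of $f^w$ is $\Psi(x)+O(\varepsilon)$, and*
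$$J(w)=\alpha(x)w^*+B(x)w+O(\varepsilon),\qquad\alpha(x)=\frac{s(K\Psi(x)-1)}{K(K-1)},$$
*where $0\le B(x)\le\bar B:=\frac K{K-1}E\max_k\xi_k$.*

*Proof.* **Step 1. Approximation.** We use the following bound of Rotar' (1970). Let $U$ be $n^{-1/2}$ times a sum of $n$ i.i.d. centered vectors in $\mathbb R^p$ with identity covariance and third absolute moment $\mu_3$. Let $U'$ be standard normal. For every convex Borel set $\mathcal C$,
$$|P(U\in\mathcal C)-P(U'\in\mathcal C)|\le\frac{C_p\,\mu_3}{\sqrt n\,(1+\operatorname{dist}(0,\partial\mathcal C)^3)}.$$

Given $Y=y$, the vector of type counts is a sum of $\lceil L\rceil$ i.i.d. vectors with independent Poisson coordinates. Their means are bounded above and away from zero, so the bound applies after standardization.

By (8), the score is $\sqrt L\sum_vZ_vw_v$. Thus $f_k^w$ lies between the indicators of an open polyhedral cone and its closure. Apply the bound to these cones, and to their intersections with $\{\pm Z_v>z\}$. For the intersections, the error is at most $C\varepsilon/(1+z^3)$, which can be integrated over $z>0$.

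It follows that $E_yf^w_k$ and $E_y[Z_vf_k^w]$ are within $O(\varepsilon)$ of their Gaussian counterparts. Replacing the variances $n_v(1+O(\varepsilon))$ by $n_v$ costs a further $O(\varepsilon)$, by differentiating the Gaussian density. We may therefore replace $Z_v$ by $sn_vw_v^*(y)+\Gamma_v$, with independent $\Gamma_v\sim N(0,n_v)$.

**Step 2. Computation.** By (8), the Gaussian score is $\xi+(sx/K)\Pi e_y$, where $\xi=\sum_v\Gamma_vw_v\sim N(0,\Pi/K)$. The resulting rule $f$ has accuracy $\Psi(x)$. Moreover, $E_yf$ equals $\frac{K\Psi(x)-1}{K-1}e_y$ plus a multiple of $\mathbf 1$ that does not depend on $y$. The mean of $Z_v$ therefore contributes
$$\frac sK\sum_yw_v^*(y)E_yf=\alpha(x)w_v^*$$
to $J(w)_v$.

For the noise, $E[\Gamma_v\mid\xi]=Kn_v\,w_v\cdot\xi$, so the contribution is $KE[f\xi^\top]w_v$. Averaged over $y$, the matrix $E[f\xi^\top]$ commutes with permutations and annihilates $\mathbf 1$. The contribution is thus $B(x)w_v$, with $B(x)=\frac K{K-1}E[\xi\cdot f]\le\bar B$.

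Finally, let $j$ maximize the mean score given $y$. Any selected class $k$ has $\xi_k\ge\xi_j$. Hence $E_y[\xi\cdot f]\ge E\xi_j=0$. $\square$

Whenever the weights of $f^{(t)}$ have positive inner product with $w^*$, rescale them as $w^*+\delta_t$ with $\delta_t\perp w^*$. The vector $\delta_0$ is nonzero and does not depend on $L$.

**Lemma B.2** (Deviations Contract). *All $\delta_t$ are defined, and there is $\kappa_0\in(0,1)$ such that*
$$\|\delta_t\|\le\kappa_0^t\|\delta_0\|+C\varepsilon\quad(t\ge0),\qquad\|\delta_t\|\le\tfrac{1+\kappa_0}2\|\delta_0\|\quad(t\ge1).$$

*Proof.* Put $x_t=(1+\|\delta_t\|^2)^{-1/2}$, and suppose that $\|\delta_t\|\le\|\delta_0\|$. Then $\alpha(x_t)\ge\alpha(x_0)>0$. Apply Lemma B.1 to $x_t(w^*+\delta_t)$. Since $\Lambda(J)=J+O(\varepsilon)$, the next weights are
$$(\alpha(x_t)+B(x_t)x_t)\,w^*+B(x_t)x_t\,\delta_t+O(\varepsilon).$$
Their component along $w^*$ lies between two positive constants. Dividing by it gives
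$$\|\delta_{t+1}\|\le\kappa_0\|\delta_t\|+C\varepsilon,\qquad\kappa_0=\frac{\bar B}{\alpha(x_0)+\bar B}.$$
For large $L$, we have $C\varepsilon\le(1-\kappa_0)\|\delta_0\|/2$. Both claims follow by induction. $\square$

**Conditioning on the Bayes Statistic.** Let $D_d=\sum_rX_{dr}$. The true posterior is $\eta_k\propto e^{hD_k}$, and $c\varepsilon\le h\le C\varepsilon$. For nonzero $\delta\perp w^*$, the rule $f^{w^*+\delta}$ maximizes $D+\Xi$, where $\Xi=\sum_vX_v\delta_v$.

Given $D$, the reference indices of the tokens are independent, with law $(p_{dr})_r$ for a token from $\mathcal D_d$. By equivariance,
$$\sum_rp_{dr}\delta_{dr}=\langle\delta,w^*\rangle\,\Pi e_d=0.$$
Thus, given $D$, each $\Xi_k-\Xi_j$ is a sum of $|X|$ independent centered variables bounded by $C\|\delta\|$.

For $i\in\{0,1\}$, let $\mathcal E_i$ be the event that
$$D_1=D_2+i,\qquad D_2\ge D_k\ \ (k\ge3),\qquad|D_k-L/K|\le\sqrt L\ \ (k\in[K]).$$
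It contains at least $cL^{(K-1)/2}$ values of $D$. By Stirling's formula, each has probability at least $cL^{-K/2}$. Hence
$$P(\mathcal E_i)\ge c\varepsilon.\tag{9}$$
On either event, every $D_d$ is at least $L/(2K)$. By (8),
$$\operatorname{Var}(\Xi_2-\Xi_1\mid D)\ge\frac L2\sum_vn_v(\delta_v(2)-\delta_v(1))^2=\frac{L\|\delta\|^2}K.\tag{10}$$
By the Berry–Esseen theorem, the conditional distribution function of the standardized $\Xi_2-\Xi_1$ is then within $C\varepsilon$ of the standard normal one. This bound is uniform over nonzero $\delta\perp w^*$.

**Lemma B.3** (Deviations Persist). *For all $t\ge0$, $\|\delta_t\|\ge c\varepsilon$.*

*Proof.* The claim holds at $t=0$. It suffices to show that $\delta_t\ne0$ implies $\|\delta_{t+1}\|\ge c\varepsilon$, with $c$ independent of $\delta_t$. Write $\delta=\delta_t$, $f=f^{(t)}$ and $J=J(w^*+\delta)$.

If $j$ maximizes $D$ and $f$ selects $k$, then $\Xi_k\ge\Xi_j$. Therefore $E[\Xi\cdot f\mid D]\ge0$ for every $D$. On $\mathcal E_0$, both $1$ and $2$ maximize $D$. By (10) and the normal approximation,
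$$E[\Xi\cdot f\mid D]\ge E[\max(\Xi_1,\Xi_2)\mid D]=\tfrac12E\big[\,|\Xi_2-\Xi_1|\;\big|\;D\big]\ge c\sqrt L\,\|\delta\|.$$
With (9), this gives $E[\Xi\cdot f]\ge c\|\delta\|$. Consequently,
$$\langle J,\delta\rangle=\frac K{K-1}\,\varepsilon\,E[\Xi\cdot f]\ge c\varepsilon\|\delta\|.$$

Decompose $J=J^\parallel+J^\perp$ along $w^*$ and its orthogonal complement. The last display shows that $\|J^\perp\|\ge c\varepsilon$. By the two properties of $\Lambda$,
$$\|\Lambda(J)^\perp\|=\|(\Lambda(J)-\Lambda(J^\parallel))^\perp\|\ge(1-C\varepsilon)\|J^\perp\|\ge c\varepsilon.$$
Finally, $\delta_{t+1}=\Lambda(J)^\perp/\langle\Lambda(J),w^*\rangle$, and the denominator is positive and at most $C$. $\square$

**Lemma B.4** (From Weights to Accuracy). *For all $t\ge0$,*
$$c/L\le A^*-A_t\le C\|\delta_t\|^2+1/L.$$

*Proof.* The excess error is $E[\max_j\eta_j-\eta\cdot f^{(t)}]$.

**Upper bound.** Suppose that $j$ maximizes $D$ and the rule selects $k$, with $D_j-D_k=i\ge1$. Then $\Xi_k-\Xi_j\ge i$, and the loss is $\eta_j-\eta_k\le hi$.

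Given $Y$, the counts $D_j$ and $D_k$ are independent Poisson variables with means of order $L$. Hence $P(D_j-D_k=i)\le C\varepsilon$. Also $P(|X|>2L)\le1/L$ by Chebyshev's inequality. On $\{|X|\le2L\}$, apply Hoeffding's inequality given $D$, and sum over $j$, $k$ and $i$:
$$A^*-A_t\le\frac1L+C\varepsilon^2\sum_{i\ge1}i\exp\Big(-\frac{ci^2}{L\|\delta_t\|^2}\Big)\le\frac1L+C\|\delta_t\|^2.$$
The last step uses $\sum_{i\ge1}ie^{-i^2/z}\le Cz$ for all $z>0$.

**Lower bound.** On $\mathcal E_1$, class $1$ is the unique Bayes label. By Lemma B.3 and (10), the conditional variance of $\Xi_2-\Xi_1$ is at least a positive constant. For large $L$, the normal approximation gives $P(\Xi_2-\Xi_1>1\mid D)\ge c$. When this happens, class $1$ is not selected, and the loss is at least $\eta_1(1-e^{-h})\ge c\varepsilon$. By (9), the excess error is at least $c\varepsilon^2$. $\square$

*Proof of Theorem 5.1.* Lemmas B.2 and B.4 give both bounds on $A^*-A_t$, with $\kappa=\kappa_0^2$. By Lemma B.2, there is a constant $x'>x_0$ such that $x_t\ge x'$ for all $t\ge1$. Lemma B.1 then gives
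$$A_t-A_0\ge\Psi(x')-\Psi(x_0)-C\varepsilon,$$
which is at least a positive constant for large $L$. $\square$
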